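\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\title{\textbf{Wasserstein Bounds on $\mathbb{S}^1$ without the Stein Equation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Lewis's bounds on the Wasserstein distance between two circular distributions whose densities have a differentiable ratio. The upper bound follows from swapping two independent copies of a random variable and applying Tonelli's theorem. It needs no Stein equation, no derivative of the test function and no integration by parts. The lower bound, valid whenever the expectation in it exists, follows from the product rule.
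\end{abstract}

\section{Introduction}

The Wasserstein distance between random variables $X$ and $Y$ on the unit circle $\S^1$ is
\[ d_W(Y,X)=\sup_h\big|\E[h(Y)]-\E[h(X)]\big|, \]
where $h$ ranges over the functions that are $1$-Lipschitz for the arc length distance $d$. Suppose that $X$ and $Y$ have densities $p_1$ and $p_2$. The main theorem of Lewis \cite[Theorem 4.2]{lewis} bounds $d_W$ on both sides in terms of the derivative of $\pi_0=p_2/p_1$. The substantial half is the upper bound, which is proved there in three steps:
\begin{enumerate}
\item Construct a Stein operator for each density, and solve the Stein equation $(f_hp_1)'/p_1=h-\E[h(X)]$ for each $h$.
\item Check that $f_h$ belongs to the domains of both operators, and subtract one operator from the other.
\item Estimate $f_h$ pointwise by a result of D\"obler \cite[Proposition 3.13(a)]{dobler}.
\end{enumerate}
The purpose of this paper is to prove the same theorem without any of these steps.

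\subsection{Motivation and Background}

The scheme above is that of Ley, Reinert and Swan \cite[Theorem 3.1]{lrs} on the real line. In fact, after a cancellation recorded in Section \ref{sec:kernel}, the upper bound on $\S^1$ is their bound for the interval obtained by cutting the circle. Quoting their theorem would only relocate the three steps. It would also bring in an integrability condition and a boundary condition for every $h$.

The shortest earlier routes that we know come from the theory of covariance identities on $\R$. One uses two results of Ernst, Reinert and Swan \cite[Lemmas 2.16 and 2.18]{ers}. An integration by parts, again subject to conditions, gives $\E[h(Y)]-\E[h(X)]=-\E[f_h(X)\pi_0'(X)]$, and a representation formula for $f_h$ then supplies the estimate in step 3. The other uses Hoeffding's identity
\[ \mathrm{Cov}(h(X),\pi_0(X))=\iint h'(x)\big(F(x\wedge t)-F(x)F(t)\big)\pi_0'(t)\,dx\,dt \]
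for absolutely continuous functions, where $F$ is the distribution function of $X$. Here one establishes the identity, notes that its kernel is non-negative and computes a marginal of that kernel. Saumard \cite[Section 2]{saumard} recovers D\"obler's estimate in this way.

Each of these routes derives an exact formula involving $\pi_0'$ first and estimates it afterwards. The exact formula is what calls for $f_h$, or for $h'$ and Hoeffding's kernel. We estimate first, while only the increments of $h$ and $\pi_0$ are present. The test function then disappears at once, and what remains is the integral of a non-negative function.

The ingredients are classical. Equation \eqref{eq:swap} below is the two-copy formula for a covariance, familiar from Chebyshev's integral inequality (see \cite[Lemma 2.3]{ers2}). Lemma \ref{lem:m} is the case of \cite[Lemma 2.18]{ers} in which the function is the identity. The pattern of symmetrising, bounding an increment and exchanging integrals comes from the variance bounds of Cacoullos and Papathanasiou \cite{cp}, where the increment is bounded by the Cauchy--Schwarz inequality. Our contribution is to observe that this pattern, with the Lipschitz condition in place of Cauchy--Schwarz, proves the Wasserstein bound on its own. None of the results just mentioned is assumed below.

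\subsection{Main Results}

Let $\tau^c$ be the circular Stein kernel of $X$ and let $\alpha$ be Lewis's weight, both recalled in Definition \ref{def:kernel}. For differentiable densities with $p_1>0$, Theorem \ref{thm:main} states that
\[ |\E[\tau^c(X)\pi_0'(X)]|\leq d_W(Y,X)\leq \E[|\alpha(X)\pi_0'(X)\tau^c(X)|]. \]
The lower bound presupposes that its expectation exists, which is automatic under the standing assumption $p_1',p_2'\in L^1(dx)$ of \cite[Definition 2.3]{lewis}. Its proof in \cite{lewis} is already short, and we keep that argument. The simplification concerns the upper bound. Stopping our proof halfway gives Corollary \ref{cor:intrinsic}, an upper bound that is never larger and involves no choice of coordinates.

\medskip
\textbf{Notation and conventions.} The mean angle of $X$ is $\mu=\mathrm{Arg}\,\E[e^{iX}]$, with any angle allowed if $\E[e^{iX}]=0$. As in \cite{lewis}, we measure angles from $\mu$ and represent them in $(-\pi,\pi]$. Thus $\mu=0$ and $\E[\sin X]=0$, while $\E[X]$ is an ordinary real mean and $d(x,y)\leq|x-y|$. Throughout, $Z$ is an independent copy of $X$, and $\E[U;A]$ stands for $\E[U\mathbf{1}_A]$.

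We use the fundamental theorem of calculus in the following form \cite[Theorem 7.21]{rudin}: if $f$ is differentiable at every point of $[a,b]$ and $f'$ is integrable, then $f(b)-f(a)=\int_a^bf'$. In particular $|f(b)-f(a)|\leq\int_a^b|f'|$ for every differentiable $f$, since this is trivial when the right side is infinite.

\section{The Circular Stein Kernel}\label{sec:kernel}

This section introduces the two functions in the statement of the theorem and computes their product.

\begin{definition}[{\cite[Definition 3.1 and Theorem 4.2]{lewis}}]\label{def:kernel}
Let $X$ have a continuous density $p_1>0$. For $t\in[-\pi,\pi]$, put
\[ s(t)=-\int_{-\pi}^t\sin(y)\,p_1(y)\,dy,\qquad m(t)=\int_{-\pi}^t(\E[X]-y)\,p_1(y)\,dy. \]
The circular Stein kernel of $X$ is $\tau^c=s/p_1$, and the weight on $(-\pi,\pi)$ is $\alpha=m/s$.
\end{definition}

Since $\E[\sin X]=0$, we have $s(\pm\pi)=0$. The function $s$ is strictly increasing on $[-\pi,0]$ and strictly decreasing on $[0,\pi]$, so it is positive on $(-\pi,\pi)$. There $\alpha$ is well defined, and $s$ cancels from the product:
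\begin{equation}\label{eq:cancel}
\alpha\,\tau^c\,p_1=m.
\end{equation}

\begin{lemma}\label{lem:m}
For every $t\in[-\pi,\pi]$, we have $m(t)=\E[Z-X;\,X<t<Z]\geq0$.
\end{lemma}
\begin{proof}
By independence, $m(t)=\E[Z-X;\,X<t]$. The event $\{X<t,\,Z<t\}$ contributes zero, because swapping $X$ and $Z$ preserves it and reverses the sign of $Z-X$.
\end{proof}

\section{Bounding the Wasserstein Distance}

\subsection{Main Theorem}

In \cite{lewis} the quotient $p_2/p_1$ is required to be defined and differentiable on all of $\S^1$. We make explicit that its denominator does not vanish.

\begin{theorem}[Lewis]\label{thm:main}
Suppose that $X$ and $Y$ have everywhere differentiable densities $p_1>0$ and $p_2$ on $\S^1$. Set $\pi_0=p_2/p_1$, and take $\tau^c$ and $\alpha$ from Definition \ref{def:kernel}. Then
\[ |\E[\tau^c(X)\pi_0'(X)]|\leq d_W(Y,X)\leq \E[|\alpha(X)\pi_0'(X)\tau^c(X)|]. \]
The right side may be infinite. The first inequality holds whenever $\tau^c(X)\pi_0'(X)$ is integrable.
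\end{theorem}

\begin{proof}
For the lower bound, integrate $(s\pi_0)'=s\pi_0'-p_2\sin$ over $[-\pi,\pi]$. Since $s(\pm\pi)=0$ and $\E[\sin X]=0$, this gives
\[ \E[\tau^c(X)\pi_0'(X)]=\int_{-\pi}^{\pi}s(t)\pi_0'(t)\,dt=\E[\sin Y]-\E[\sin X]. \]
The sine is $1$-Lipschitz, so the absolute value of this quantity is at most $d_W(Y,X)$.

For the upper bound, let $h$ be $1$-Lipschitz. As $\E[h(Z)\pi_0(Z)]=\E[h(Y)]$ and $\E[\pi_0(Z)]=1$,
\begin{align}
\E[h(Y)]-\E[h(X)]&=\E\big[(h(Z)-h(X))\,\pi_0(Z)\big]\notag\\
&=\E\big[(h(Z)-h(X))(\pi_0(Z)-\pi_0(X));\,X<Z\big],\label{eq:swap}
\end{align}
where the second line comes from swapping $X$ and $Z$ on the event $\{Z<X\}$. We bound the two increments and apply Tonelli's theorem:
\begin{align}
\big|\E[h(Y)]-\E[h(X)]\big|&\leq\E\Big[(Z-X)\int_X^Z|\pi_0'(t)|\,dt;\,X<Z\Big]\label{eq:bound}\\
&=\int_{-\pi}^{\pi}|\pi_0'(t)|\;\E[Z-X;\,X<t<Z]\,dt.\notag
\end{align}
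By Lemma \ref{lem:m} and \eqref{eq:cancel}, the last integral is $\E[|\alpha(X)\pi_0'(X)\tau^c(X)|]$.
\end{proof}

\begin{remark}
The integrability clause loses nothing from the original theorem. If $p_1',p_2'\in L^1(dx)$, as in \cite[Definition 2.3]{lewis}, then $\pi_0'=(p_2'-\pi_0p_1')/p_1$ is integrable, and so is $s\pi_0'$. Under differentiability alone the expectation in the lower bound can be undefined. This happens when $X$ is uniform and $\pi_0(t)=1+t^2\sin(t^{-2})$ near $0$. Even then, the proof gives the lower bound if $\int s\pi_0'$ is read as the increment of an antiderivative.
\end{remark}

\begin{remark}
Positivity of $p_1$ serves only to define $\pi_0$, $\tau^c$ and $\alpha$. If $p_1$ is any continuous density and $p_2=\pi_0p_1$ with $\pi_0$ differentiable everywhere, the same lines prove
\[ \Big|\int_{-\pi}^{\pi}s\,\pi_0'\,dt\Big|\leq d_W(Y,X)\leq\int_{-\pi}^{\pi}m\,|\pi_0'|\,dt, \]
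again provided that $s\pi_0'$ is integrable in the first inequality.
\end{remark}

\subsection{An Application of the Proof}

The circle was replaced by an interval only when the increments were bounded in \eqref{eq:bound}. Retaining the arc length gives an intermediate estimate.

\begin{corollary}\label{cor:intrinsic}
Under the assumptions of Theorem \ref{thm:main},
\[ d_W(Y,X)\leq\tfrac12\,\E\big[d(X,Z)\,|\pi_0(Z)-\pi_0(X)|\big]\leq\E[|\alpha(X)\pi_0'(X)\tau^c(X)|]. \]
\end{corollary}
\begin{proof}
By symmetry, the middle term equals $\E[d(X,Z)|\pi_0(Z)-\pi_0(X)|;\,X<Z]$. This lies between the absolute value of \eqref{eq:swap} and the right side of \eqref{eq:bound}.
\end{proof}

\begin{example}
Let $X$ be uniform, and let $Y$ have the cardioid density $(1+2\rho\sin t)/(2\pi)$ with $0<\rho\leq\frac12$. Then $\tau^c(t)=1+\cos t$, $m(t)=(\pi^2-t^2)/(4\pi)$ and $\pi_0'(t)=2\rho\cos t$. Theorem \ref{thm:main} gives
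\[ \rho\leq d_W(Y,X)\leq\frac{\rho}{2\pi}\int_{-\pi}^{\pi}(\pi^2-t^2)|\cos t|\,dt=\frac{3\pi^2-4\pi+8}{2\pi}\,\rho\approx3.99\rho. \]
To apply Corollary \ref{cor:intrinsic}, write $Z=X+D$ modulo $2\pi$, with $D$ uniform on $(-\pi,\pi]$ and independent of $X$. Then $d(X,Z)=|D|$ and $\sin Z-\sin X=2\cos(X+D/2)\sin(D/2)$, whence
\[ d_W(Y,X)\leq2\rho\,\E[|\cos X|]\;\E[D\sin(D/2)]=2\rho\cdot\frac2\pi\cdot\frac4\pi\approx1.62\rho. \]
\end{example}

\section{Discussion}

The proof explains the form of the upper bound. By Lemma \ref{lem:m}, the weight attached to $|\pi_0'(t)|$ is the expected length of the random interval $(X,Z)$, counted when that interval covers $t$. The circular kernel cancels, and the mean angle matters only for the lower bound. In the form $\int m|\pi_0'|$, the upper bound holds wherever the circle is cut, with $m$ computed in the corresponding coordinates.

The argument does depend on having a density ratio. It offers nothing when $Y$ is, for instance, discrete. For such comparisons the Stein operator of \cite{lewis} and estimates on the solution of its equation remain the natural tools.

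\end{document}
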